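\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{Closed-loop regularization for bilevel optimization over saddle points:\\ near-optimal rates at both levels and lower bounds}
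\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a convex function over the solution set of a monotone inclusion in a real Hilbert space. For non-potential inner operators and without geometric assumptions, the known first-order rates are $\cO(k^{-\delta})$ at the inner level and $\cO(k^{-(1-\delta)})$ at the outer level. We show that this trade-off disappears when the inner operator is given through a convex--concave function. This covers primal-dual formulations of composite problems, zero-sum games and affine monotone operators. Given a bound on the distance to a solution, an extragradient method controlled by a discrepancy principle attains an inner duality gap $\cO(1/n)$ and an outer error at most $\cO(1/n^2)$ in $\cO(n\log\log n)$ iterations. Each of these rates is optimal for its level taken alone. The outer level may also be a monotone variational inequality, with rate $\cO(1/n)$. We then prove two lower bounds for all randomized first-order methods. The first shows that an Attouch--Czarnecki-type modulus determines the minimax rate of the absolute outer error, which our method attains, up to the iterated logarithm, without knowing the modulus. The second shows that the trade-off is unavoidable for the stationarity residual, even under linear equality constraints. A final correction step matches this bound, and an error bound for the inner optimality system removes the obstruction.
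\end{abstract}

\section{Introduction}

The subject of this paper is the first-order complexity of the bilevel problem
\begin{equation}\label{eq:bilevel}
\begin{aligned}
&\text{minimize} && H(x):=h(x)+\hat h(x),\\
&\text{subject to} && x\in S:=\zer(V+\partial\hat f).
\end{aligned}
\end{equation}
Here $V$ is a monotone and Lipschitz continuous operator on a real Hilbert space $\cH$, the function $h$ is convex with Lipschitz continuous gradient, and $\hat f,\hat h$ are proper, convex and lower semicontinuous.

The standard approach applies a splitting method to $V+\partial\hat f+\varepsilon_k\partial H$, with a schedule $\varepsilon_k\asymp k^{-\delta}$ fixed in advance. Its asymptotic theory was developed by Cabot \cite{Cabot}, Solodov \cite{Solodov}, and Attouch and Czarnecki \cite{AC}. Rates for non-potential $V$ were obtained in \cite{KY,SY,DMSS}. In particular, Samadi and Yousefian \cite{SY} bound the inner gap of the averaged iterates by $\cO(k^{-\delta})$ and their outer error from above by $\cO(k^{-(1-\delta)})$.

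Our starting point is the work of Bo\c t, Chenchene and Hulett \cite{BCH1}. Under an Attouch--Czarnecki-type condition and for $\delta\le\frac12$, they prove last-iterate rates $\cO(k^{-\delta})$ for the inner residual and $o(k^{-(1/2-\delta)})$ for the absolute outer error. Their accelerated method \cite{BCH2} improves the second rate to $\cO(k^{-(1-\delta)})$ for $\delta<1$, and \cite{BCCH} treats a variational inequality at the outer level. For a merely convex outer function and without geometric assumptions, the best rate that these works give for both levels together is $k^{-1/2}$. With a geometric assumption, $\delta$ has to be adapted to it.

The potential case is better understood. There, bisection on the outer value gives near-optimal rates at both levels \cite{WSJ,ZCXZ}. These methods use an objective function at each level, and their accelerated rates require the inner objective to be smooth up to a proximable term. It is natural to ask whether the trade-off is necessary for the non-potential operators that motivate \cite{BCH1}, and what the Attouch--Czarnecki condition contributes to the complexity.

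\subsection{Contributions}

We assume that
\begin{equation}\label{eq:structure}
V(x)=\nabla_1K(x,x)+\nabla m(x),
\end{equation}
where $m$ is smooth and convex, $K$ is smooth, skew-symmetric and convex in its first argument, and both are available to the algorithm. Representations of monotone operators by skew-symmetric saddle functions go back to Krauss \cite{Krauss}. The motivating problem of \cite{BCH1} and both of its numerical examples have the form \eqref{eq:structure}.

$\bullet$ \textbf{No trade-off for the duality gap.} Given a bound on the norm of a solution $x^*$, our algorithm performs $\cO(n\log\log n)$ extragradient iterations and returns $\hat x$ with
\[
\Gap(\hat x)=\cO\Big(\frac1n\Big),\qquad H(\hat x)-H(x^*)\le \cO\Big(\frac1{n^2}\Big)
\]
(Theorem \ref{thm:main}). Here $\Gap$ is a restricted duality gap of the inner problem, and it dominates the usual Minty gap. No geometric assumption is made, and the proximal maps are those used in \cite{BCH1}. The outer level may contain any Lipschitz continuous monotone operator, and the outer rate is then $\cO(1/n)$.

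$\bullet$ \textbf{The minimax rate of the absolute outer error.} Every problem has an Attouch--Czarnecki-type modulus $\varphi$, and $\varphi(s)=o(s)$ always holds. Without knowing $\varphi$, the same algorithm satisfies
\[
|H(\hat x)-H(x^*)|=\cO\Big(\inf_{s>0}\frac{n^{-1}+\varphi(s)}{s}+\frac1{n^2}\Big)
\]
(Theorem \ref{thm:twosided}). For every prescribed growth function bounding the modulus, no randomized method with $n$ queries has a better worst-case rate (Theorem \ref{thm:lower}(ii)).

$\bullet$ \textbf{A necessary trade-off for stationarity.} For the primal-dual problem described below, the best possible product of the stationarity tolerance and the outer tolerance is of order $1/n$, up to the iterated logarithm (Theorems \ref{thm:kkt} and \ref{thm:lower}(iii)). Under an error bound for the inner optimality system, both errors are $\cO(1/n)$ (Theorem \ref{thm:eb}).

\medskip
The idea behind the algorithm is the following. The estimates in \cite{BCH1} control averages of $F_{x^*}(x)+\varepsilon(H(x)-H(x^*))$, where
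\begin{equation}\label{eq:F}
F_{x^*}(x):=\langle V(x),x-x^*\rangle+\hat f(x)-\hat f(x^*).
\end{equation}
This inner term cannot be computed, and it vanishes identically when $V$ is a skew linear operator and $\hat f=0$. We let $x$ play against a second copy of the variable and add the outer objective to the cost of $x$ only. The same type of estimate then holds with $F_{x^*}$ replaced by a computable quantity that controls the duality gap. Whenever this quantity exceeds the error of the solver, the outer error is nonpositive. It therefore suffices to tune $\varepsilon$ until the two are comparable.

This rule is a form of Morozov's discrepancy principle \cite{Morozov}. Bisection on the logarithm of a parameter was used by Carmon and Hinder \cite{CH} to tune step sizes. The underlying solver is the accelerated mirror-prox method of Chen, Lan and Ouyang \cite{CLO}, and our energy function is a smoothed gap in the sense of \cite{NesSmooth,TFC}.

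\subsection{The motivating primal-dual problem}

As in \cite{BCH1}, the main application is
\begin{equation}\label{eq:fenchel}
\begin{aligned}
&\text{minimize} && H(x),\\
&\text{subject to} && x\in\argmin P,\qquad P:=f+g\circ A+m.
\end{aligned}
\end{equation}
Here $A$ is a bounded linear operator from $\cH$ to a Hilbert space $\cG$, and $f,g$ are proper, convex and lower semicontinuous. For a primal-dual pair $(x,\lambda)$ and $\xi\in\partial g^*(\lambda)$, three inner errors are estimated in \cite{BCH1}:
\begin{itemize}
\item the stationarity residual $\dist(0,\partial f(x)+\nabla m(x)+A^*\lambda)$;
\item the feasibility residual $\|Ax-\xi\|$;
\item the objective error $|f(x)+g(\xi)+m(x)-\min P|$.
\end{itemize}
All three receive the bound $\cO(k^{-\delta})$ there. We show that only the first competes with the outer objective. Our rates are as follows, where $\le$ marks a one-sided bound.
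\begin{center}
\begin{tabular}{lccc}
\toprule
& stationarity & feasibility & outer error\\
\midrule
Theorem \ref{thm:value} & -- & $\cO(n^{-1})$ & $\le\cO(n^{-2})$\\
Theorem \ref{thm:kkt}, $0\le\delta\le1$ & $\cO(n^{-\delta})$ & $\cO(n^{-1})$ & $\le\cO(n^{-(1-\delta)})$\\
Theorem \ref{thm:eb}, under an error bound & $\cO(n^{-1})$ & $\cO(n^{-1})$ & $\cO(n^{-1})$\\
\bottomrule
\end{tabular}
\end{center}
In the first two rows, the inner objective error is also $\cO(n^{-1})$. For Lipschitz continuous $g$, one could alternatively approach the first row by smoothing $g$ as in \cite{NesSmooth} and applying \cite{WSJ,ZCXZ}, with the oracles and logarithmic factors of those methods.

\section{An extragradient algorithm with closed-loop regularization}\label{sec:alg}

It costs nothing to allow an operator $W$ at the outer level. We therefore look for $x^*\in S\cap\dom\hat h$ such that
\begin{equation}\label{eq:hvi}
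\langle W(x^*),y-x^*\rangle+H(y)-H(x^*)\ge0\qquad\forall y\in S.
\end{equation}
For $W=0$ this is \eqref{eq:bilevel}. After a translation, the starting point is the origin. The following assumption holds in all of this section.

\begin{ass}\label{ass:1}
The operator $V$ is given by \eqref{eq:structure}, and:
\begin{enumerate}[\rm (i)]
\item $K:\cH\times\cH\to\R$ has an $L_K$-Lipschitz continuous gradient, $K(\cdot,w)$ is convex, and $K(x,w)=-K(w,x)$ for all $x,w\in\cH$;
\item $m,h:\cH\to\R$ are convex with $L_m$- and $L_h$-Lipschitz continuous gradients, $W:\cH\to\cH$ is monotone and $L_W$-Lipschitz continuous, and $\hat f,\hat h$ are proper, convex and lower semicontinuous;
\item problem \eqref{eq:hvi} has a solution $x^*$ with $\partial\hat h(x^*)\neq\emptyset$, and a number $R>0$ with $\|x^*\|\le R$ is known.
\end{enumerate}
\end{ass}

We write $G_*:=\dist(0,W(x^*)+\partial H(x^*))$. The algorithm does not use this number.

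\begin{example}
If $\cL$ is smooth and convex--concave, then $K((u,\lambda),(u',\lambda')):=\cL(u,\lambda')-\cL(u',\lambda)$ and $m=0$ give $V=(\nabla_u\cL,-\nabla_\lambda\cL)$. The outer objective may depend on both players. If $V(x)=Mx+b$ with $M$ bounded, linear and monotone, one takes $K(x,w):=\frac12\langle(M-M^*)w,x\rangle$ and $m(x):=\frac12\langle Mx,x\rangle+\langle b,x\rangle$. The class \eqref{eq:structure} is also closed under sums.
\end{example}

\subsection{Optimality measures}

For $x\in\cH$ and $w\in\dom\hat f$, set
\[
\Psi(x,w):=K(x,w)+m(x)-m(w)+\hat f(x)-\hat f(w).
\]
This function is skew-symmetric on $\dom\hat f\times\dom\hat f$. With $B:=\{x\in\cH:\|x\|\le4R\}$, the inner and outer gaps are
\begin{align*}
\Gap(x)&:=\sup\{\Psi(x,w):w\in B\cap\dom\hat f\},\\
\Gamma(x)&:=\sup\{\langle W(y),x-y\rangle+H(x)-H(y):y\in S\cap\dom\hat h,\ \|y\|\le R\}.
\end{align*}
If $W=0$, then $\Gamma(x)=H(x)-H(x^*)$.

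\begin{lemma}\label{lem:gaps}
The functions $\Gap$ and $\Gamma$ are convex and lower semicontinuous, and the following hold:
\begin{enumerate}[\rm (i)]
\item $\Psi(x,w)\ge\langle V(w),x-w\rangle+\hat f(x)-\hat f(w)$, and a point $w\in\dom\hat f$ belongs to $S$ if and only if $\Psi(\cdot,w)\ge0$;
\item $\Gap\ge0$, and $\Gap(x)=0$ if and only if $x\in S$;
\item $\Gamma\ge0$ on $S$, $\Gamma(x^*)=0$, and $\Gamma(x)\ge-G_*\|x-x^*\|$ for every $x\in\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both functions are suprema of convex lower semicontinuous functions.

(i) The first claim is the gradient inequality for $K(\cdot,w)+m$ at $w$. Moreover, $\Psi(w,w)=0$, and the subdifferential of $\Psi(\cdot,w)$ at $w$ is $V(w)+\partial\hat f(w)$. This gives the second claim.

(ii) By (i), $\Gap(x)\ge\Psi(x,x^*)\ge0$. If $x\in S$, then $\Psi(x,\cdot)\le0$ by skew-symmetry, so $\Gap(x)=0$. Conversely, let $\Gap(x)=0$. Since $x^*$ is interior to $B$, the concave function $\Psi(x,\cdot)$ has a local maximum with value $0$ at $x^*$. This maximum is global, and $x\in S$ follows from (i).

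(iii) Taking $y=x^*$ gives $\Gamma(x)\ge\langle W(x^*),x-x^*\rangle+H(x)-H(x^*)$. The right-hand side is nonnegative on $S$ by \eqref{eq:hvi}, and it is at least $-G_*\|x-x^*\|$ by the subgradient inequality. Finally, \eqref{eq:hvi} and the monotonicity of $W$ give $\Gamma(x^*)\le0$.
\end{proof}

\subsection{The algorithm}

Fix an integer $n\ge1$ and numbers $\mu,\nu>0$ such that
\begin{equation}\label{eq:munu}
\mu\ge\frac{2L_K}{n}+\frac{4L_m}{n^2},\qquad \nu\ge\frac{2L_W}{n}+\frac{4L_h}{n^2}.
\end{equation}
For $0<\varepsilon\le\mu/\nu$ and $\bm z=(x,w)\in\cH\times\cH$, define
\begin{align*}
\Phi_\varepsilon(\bm z)&:=\big(\nabla_1K(x,w)+\varepsilon W(x),\ \nabla_1K(w,x)\big),\\
q_\varepsilon(\bm z)&:=m(x)+m(w)+\varepsilon h(x),\\
\chi_\varepsilon(\bm z)&:=\hat f(x)+\hat f(w)+\varepsilon\hat h(x)+2\mu\|\bm z\|^2.
\end{align*}
After a rescaling, a proximal step for $\chi_\varepsilon$ consists of one proximal step for $\hat f+\varepsilon\hat h$ and one for $\hat f$. Algorithm \ref{alg:run} makes $n$ iterations with $\varepsilon$ fixed. It returns a point and a number $D$, which we call the discrepancy. Algorithm \ref{alg:search} uses the discrepancy to choose $\varepsilon$.

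\begin{algorithm}[ht]
\caption{One run with parameter $\varepsilon$}\label{alg:run}
\begin{algorithmic}[1]
\State $\bm z_0:=\bar{\bm z}_0:=0$
\For{$k=1,\dots,n$}
\State $s_k:=k/(\mu n^2)$, \quad $\theta_k:=2/(k+1)$, \quad $\bm u_k:=(1-\theta_k)\bar{\bm z}_{k-1}+\theta_k\bm z_{k-1}$
\State $\bm y_k:=\prox_{s_k\chi_\varepsilon}\big(\bm z_{k-1}-s_k\Phi_\varepsilon(\bm z_{k-1})-s_k\nabla q_\varepsilon(\bm u_k)\big)$
\State $\bm z_k:=\prox_{s_k\chi_\varepsilon}\big(\bm z_{k-1}-s_k\Phi_\varepsilon(\bm y_k)-s_k\nabla q_\varepsilon(\bm u_k)\big)$
\State $\bar{\bm z}_k:=(1-\theta_k)\bar{\bm z}_{k-1}+\theta_k\bm y_k$
\EndFor
\State $(\bar x,\bar w):=\bar{\bm z}_n$
\State \Return $\bar x$ and $D:=\Psi(\bar x,\bar w)+2\mu\|\bar x\|^2-2\mu\|\bar w\|^2$
\end{algorithmic}
\end{algorithm}

For an integer $j\ge0$, let $(x^j,D_j)$ be the output of Algorithm \ref{alg:run} for $\varepsilon_j:=2^{-j}\mu/\nu$. We call $j$ \emph{accepted} if $D_j\le9\mu R^2$, and \emph{rejected} otherwise.

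\begin{algorithm}[ht]
\caption{Extragradient method with closed-loop regularization}\label{alg:search}
\begin{algorithmic}[1]
\State If $0$ is accepted, \Return $\hat x:=x^0$.
\State Test $j=1,2,4,8,\dots$ until $j$ is accepted. Let $i$ be the last rejected index.
\While{$j-i>1$}
\State Test $\lfloor(i+j)/2\rfloor$. It replaces $j$ if it is accepted, and $i$ otherwise.
\EndWhile
\State $\beta:=2\max\{3\mu R^2-D_j,0\}$, \quad $\vartheta:=\beta/(\beta+D_i-3\mu R^2)$
\State \Return $\hat x:=(1-\vartheta)x^j+\vartheta x^i$
\end{algorithmic}
\end{algorithm}

The bisection only has to find a rejected index next to an accepted one. It does not require $D_j$ to be monotone in $j$.

\subsection{An energy function and preliminary estimates}

The first lemma is the accelerated mirror-prox estimate of \cite{CLO} in our setting. We include its proof.

\begin{lemma}\label{lem:run}
Let $0<\varepsilon\le\mu/\nu$, and let $(\bar x,\bar w)$ be generated by Algorithm \ref{alg:run}. For all $x\in\dom\hat f\cap\dom\hat h$ and $w\in\dom\hat f$,
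\begin{multline}\label{eq:run}
\Psi(\bar x,w)+\Psi(\bar w,x)+2\mu\big(\|\bar x\|^2+\|\bar w\|^2\big)\\
+\varepsilon\big[\langle W(x),\bar x-x\rangle+H(\bar x)-H(x)\big]\le3\mu\big(\|x\|^2+\|w\|^2\big).
\end{multline}
\end{lemma}

\begin{proof}
We drop the index $\varepsilon$ and put $\bm z:=(x,w)$. Since $\nabla_1K(w,x)=-\nabla_2K(x,w)$, the operator $\Phi$ has Lipschitz constant $L_\Phi:=L_K+\varepsilon L_W$. The gradient of $q$ has Lipschitz constant $L_q:=L_m+\varepsilon L_h$. By \eqref{eq:munu}, $L_\Phi/n+2L_q/n^2\le\mu$. Set $a_k:=s_1+\dots+s_k=k(k+1)/(2\mu n^2)$, so that $\theta_k=s_k/a_k$. For $1\le k\le n$,
\begin{equation}\label{eq:step}
s_k^2L_\Phi^2+\frac{s_k^2}{a_k}L_q\le\Big(\frac{L_\Phi}{\mu n}\Big)^2+\frac{2L_q}{\mu n^2}\le1.
\end{equation}
Write $\bm c_k:=\nabla q(\bm u_k)$. The two proximal steps give
\begin{align*}
2s_k\big[\langle\Phi(\bm z_{k-1})+\bm c_k,\bm y_k-\bm z_k\rangle+\chi(\bm y_k)-\chi(\bm z_k)\big]&\le\|\bm z_{k-1}-\bm z_k\|^2-\|\bm y_k-\bm z_k\|^2-\|\bm y_k-\bm z_{k-1}\|^2,\\
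2s_k\big[\langle\Phi(\bm y_k)+\bm c_k,\bm z_k-\bm z\rangle+\chi(\bm z_k)-\chi(\bm z)\big]&\le\|\bm z_{k-1}-\bm z\|^2-\|\bm z_k-\bm z\|^2-\|\bm z_{k-1}-\bm z_k\|^2.
\end{align*}
We add them to
\[
2s_k\langle\Phi(\bm y_k)-\Phi(\bm z_{k-1}),\bm y_k-\bm z_k\rangle\le s_k^2L_\Phi^2\|\bm y_k-\bm z_{k-1}\|^2+\|\bm y_k-\bm z_k\|^2
\]
and obtain
\begin{multline}\label{eq:eg}
2s_k\big[\langle\Phi(\bm y_k)+\bm c_k,\bm y_k-\bm z\rangle+\chi(\bm y_k)-\chi(\bm z)\big]\\
\le\|\bm z_{k-1}-\bm z\|^2-\|\bm z_k-\bm z\|^2-(1-s_k^2L_\Phi^2)\|\bm y_k-\bm z_{k-1}\|^2.
\end{multline}
Since $\bar{\bm z}_k-\bm u_k=\theta_k(\bm y_k-\bm z_{k-1})$, the descent lemma and the convexity of $q$ yield
\begin{equation}\label{eq:descent}
a_kq(\bar{\bm z}_k)\le a_{k-1}q(\bar{\bm z}_{k-1})+s_k\big[q(\bm z)+\langle\bm c_k,\bm y_k-\bm z\rangle\big]+\frac{s_k^2L_q}{2a_k}\|\bm y_k-\bm z_{k-1}\|^2.
\end{equation}
Combining \eqref{eq:step}--\eqref{eq:descent} and summing over $k$ gives
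\begin{equation}\label{eq:sum}
q(\bar{\bm z}_n)-q(\bm z)+\sum_{k=1}^n\frac{s_k}{a_n}\big[\langle\Phi(\bm y_k),\bm y_k-\bm z\rangle+\chi(\bm y_k)-\chi(\bm z)\big]\le\frac{\|\bm z\|^2}{2a_n}\le\mu\|\bm z\|^2.
\end{equation}
For $\bm y=(x',w')$, the gradient inequality, the skew-symmetry of $K$ and the monotonicity of $W$ imply
\[
\langle\Phi(\bm y),\bm y-\bm z\rangle\ge K(x',w)+K(w',x)+\varepsilon\langle W(x),x'-x\rangle .
\]
The right-hand side is convex in $\bm y$, and $\bar{\bm z}_n=\sum_k(s_k/a_n)\bm y_k$. Jensen's inequality therefore turns \eqref{eq:sum} into \eqref{eq:run}.
\end{proof}

We now introduce the convex energy function
\[
\cE(x):=\mu\|x\|^2+\sup_{w\in\dom\hat f}\big\{\Psi(x,w)-3\mu\|w\|^2\big\}.
\]
Taking $w=x^*$ and $w\in B$, respectively, shows that
\begin{equation}\label{eq:energy}
\mu\|x\|^2\le\cE(x)+3\mu R^2,\qquad \Gap(x)\le\cE(x)+48\mu R^2.
\end{equation}
The next lemma is the central step. It shows that the computable number $D$ controls both levels, in opposite directions.

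\begin{lemma}\label{lem:disc}
Let $0<\varepsilon\le\mu/\nu$. The output of Algorithm \ref{alg:run} satisfies
\begin{equation}\label{eq:disc}
-3\mu R^2\le\cE(\bar x)\le D\le3\mu R^2-\varepsilon\,\Gamma(\bar x).
\end{equation}
Moreover, $D\le9\mu R^2$ whenever $\varepsilon G_*\le\mu R$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:energy}. Since $\bar{\bm z}_n\in\dom\chi_\varepsilon$, we may take $x=\bar x$ in \eqref{eq:run}. The outer terms vanish, and for every $w\in\dom\hat f$ we get
\[
\Psi(\bar x,w)+\mu\|\bar x\|^2-3\mu\|w\|^2\le\Psi(\bar x,\bar w)+2\mu\|\bar x\|^2-2\mu\|\bar w\|^2=D.
\]
This is the second inequality. Next, take $w=\bar w$ and $x=y\in S\cap\dom\hat h$ with $\|y\|\le R$. As $\Psi(\bar w,y)\ge0$ by Lemma \ref{lem:gaps}(i), we get
\[
D+\mu\|\bar w\|^2+\varepsilon\big[\langle W(y),\bar x-y\rangle+H(\bar x)-H(y)\big]\le3\mu R^2.
\]
The supremum over $y$ gives the third inequality.

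Finally, let $\varepsilon G_*\le\mu R$ and $t:=D/(\mu R^2)$. By Lemma \ref{lem:gaps}(iii), $D\le3\mu R^2+\mu R(\|\bar x\|+R)$. By \eqref{eq:energy}, $\|\bar x\|\le R\sqrt{t+3}$. Hence $t\le4+\sqrt{t+3}$, which forces $t\le9$.
\end{proof}

\subsection{Convergence rates without geometric assumptions}

We can now prove the main theorem of this section.

\begin{theorem}\label{thm:main}
Let $J:=\lceil\log_2\max\{2,G_*/(\nu R)\}\rceil$. Algorithm \ref{alg:search} stops after at most $2+2\lceil\log_2J\rceil$ runs of $n$ iterations each. Its output satisfies $\cE(\hat x)\le9\mu R^2$, $\|\hat x\|\le\sqrt{12}\,R$, and
\[
\Gap(\hat x)\le57\mu R^2,\qquad \Gamma(\hat x)\le6\nu R^2.
\]
In particular, if equality holds in \eqref{eq:munu}, then $\cO(n\log\log n)$ iterations give
\[
\Gap(\hat x)\le114\Big(\frac{L_K}{n}+\frac{2L_m}{n^2}\Big)R^2,\qquad
\Gamma(\hat x)\le12\Big(\frac{L_W}{n}+\frac{2L_h}{n^2}\Big)R^2.
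\]
\end{theorem}

\begin{proof}
Every $j\ge J$ satisfies $\varepsilon_jG_*\le\mu R$ and is accepted by Lemma \ref{lem:disc}. The doubling phase therefore ends at some $j=2^p$ with $p\le\lceil\log_2J\rceil$, after $p+2$ runs in total. The bisection needs at most $p$ further runs.

Put $r:=\mu R^2$. If $0$ is accepted, then \eqref{eq:disc} gives $\cE(\hat x)\le9r$ and $\Gamma(\hat x)\le6r/\varepsilon_0=6\nu R^2$.

Otherwise, the algorithm ends with $\varepsilon_i=2\varepsilon_j$ and $D_j\le9r<D_i$. Thus $\vartheta\in[0,1)$ and $(1-\vartheta)\beta=\vartheta(D_i-3r)$. The convexity of $\Gamma$ and \eqref{eq:disc} give
\[
\varepsilon_i\Gamma(\hat x)\le2(1-\vartheta)(3r-D_j)+\vartheta(3r-D_i)\le(1-\vartheta)\beta-\vartheta(D_i-3r)=0.
\]
If $D_j\ge3r$, then $\hat x=x^j$ and $\cE(\hat x)\le9r$. If $D_j<3r$, then the convexity of $\cE$ and the bound $D_j\ge-3r$ give
\[
\cE(\hat x)-3r\le(1-\vartheta)(D_j-3r)+\vartheta(D_i-3r)=(1-\vartheta)(3r-D_j)\le6r.
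\]
So $\cE(\hat x)\le9r$ in all cases. The bounds on $\|\hat x\|$ and $\Gap(\hat x)$ follow from \eqref{eq:energy}.
\end{proof}

\begin{remark}
Each bound contains only the Lipschitz constants of its own level, and has the optimal order for that level alone \cite{Nem,NesBook,OX}. At most $14$ runs are made whenever $G_*/(\nu R)\le2^{64}$. If $W=0$ and $h=0$, then $\nu$ is arbitrary, and the outer tolerance enters the cost only through an iterated logarithm. Running the method for $n=1,2,4,\dots$ removes the need to fix a horizon. We do not claim that the factor $\log\log n$ is optimal.
\end{remark}

\subsection{Two-sided estimates and the Attouch--Czarnecki modulus}

Since $\hat x$ need not belong to $S$, its outer gap may be negative. To bound it from below, define for $s\ge0$ and $t>0$
\[
\varphi(s):=\sup_{x\in B\cap\dom\hat f\cap\dom\hat h}\{-s\,\Gamma(x)-\Gap(x)\},\qquad \omega(t):=\inf_{s>0}\frac{t+\varphi(s)}{s}.
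\]
The modulus $\varphi$ is modelled on the function
\[
\phi_{x^*,p}(s)=\sup_{y\in\cH}\{s\langle p,y-x^*\rangle-F_{x^*}(y)\},\qquad p\in N_S(x^*),
\]
of \cite{BCH1}. The geometric condition \cite[Assumption 4]{BCH1} requires $\sum_k\phi_{x^*,p}(\varepsilon_k)<+\infty$ for all such $p$, along the schedule $\varepsilon_k\asymp k^{-\delta}$ used there.

We call $\psi:[0,+\infty)\to[0,+\infty)$ a \emph{growth function} if it is convex and vanishes exactly at $0$. Such a function is a superadditive increasing bijection with concave inverse. We write $\psi^*(s):=\sup_{a\ge0}\{sa-\psi(a)\}$.

\begin{lemma}\label{lem:modulus}
The function $\varphi$ is convex and nonnegative, and the following hold:
\begin{enumerate}[\rm (i)]
\item $\varphi(s)=o(s)$ as $s\downarrow0$, and $\omega(t)\to0$ as $t\downarrow0$;
\item if $\varphi\le\psi^*$ for a growth function $\psi$, then $\omega\le\psi^{-1}$;
\item if $W=0$ and $p^*\in-\partial H(x^*)\cap N_S(x^*)$, then $\varphi(s)\le\phi_{x^*,p^*}(2s)$.
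\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varphi$ is a supremum of affine functions, and the choice $x=x^*$ shows that it is nonnegative.

(i) If $\varphi(s)$ is not $o(s)$, there are $c>0$, $s_l\downarrow0$ and $x_l\in B$ with $\Gamma(x_l)+\Gap(x_l)/s_l\le-c$. Since $\Gamma\ge-5G_*R$ on $B$, we have $\Gap(x_l)\to0$. By weak lower semicontinuity, a weak cluster point $x$ of $(x_l)$ satisfies $\Gap(x)=0$ and $\Gamma(x)\le-c$. This contradicts Lemma \ref{lem:gaps}. The second claim follows from $\limsup_{t\downarrow0}\omega(t)\le\varphi(s)/s$ for every $s>0$.

(ii) Let $a:=\psi^{-1}(t)$ and $s\in\partial\psi(a)$. Then $s>0$ and $\psi^*(s)=sa-t$, so $\omega(t)\le a$.

(iii) Let $x\in B\cap\dom\hat f\cap\dom\hat h$ and $y:=(x+x^*)/2$. By Lemma \ref{lem:gaps}(i) and the convexity of $\hat f$,
\[
\Gap(x)\ge\langle V(y),x-y\rangle+\hat f(x)-\hat f(y)\ge F_{x^*}(y).
\]
Moreover, $-s\Gamma(x)\le s\langle p^*,x-x^*\rangle=2s\langle p^*,y-x^*\rangle$. The claim follows from these two inequalities.
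\end{proof}

\begin{theorem}\label{thm:twosided}
The output of Algorithm \ref{alg:search} satisfies
\[
-\omega(57\mu R^2)\le\Gamma(\hat x)\le6\nu R^2.
\]
Suppose that $W=0$, and let $(\hat x_n)$ be the outputs for parameters $\mu_n,\nu_n\to0$. Then $H(\hat x_n)\to H(x^*)$, and every weak cluster point of $(\hat x_n)$ solves \eqref{eq:bilevel}. If $H$ is strongly convex, then $\hat x_n\to x^*$ strongly.
\end{theorem}

\begin{proof}
Since $\hat x\in B$, we have $-\Gamma(\hat x)\le(\Gap(\hat x)+\varphi(s))/s$ for every $s>0$. Theorem \ref{thm:main} then gives the estimate. The convergence of the values follows from Lemma \ref{lem:modulus}(i). The claim about cluster points follows from Lemma \ref{lem:gaps} and weak lower semicontinuity.

If $H$ is $\gamma$-strongly convex, the solution is unique, so the bounded sequence $(\hat x_n)$ converges weakly to $x^*$. For $\xi\in\partial H(x^*)$ we get
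\[
\tfrac\gamma2\|\hat x_n-x^*\|^2\le H(\hat x_n)-H(x^*)-\langle\xi,\hat x_n-x^*\rangle\to0.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that the assumptions of \cite{BCH1} hold with some $\delta\in(0,1)$. A nonincreasing summable sequence is $o(1/k)$, so Lemma \ref{lem:modulus}(iii) gives $\varphi(s)=o(s^{1/\delta})$. With $\mu_n\asymp n^{-1}$ and $\nu_n\asymp n^{-2}$, we obtain $|H(\hat x_n)-H(x^*)|=o(n^{-(1-\delta)})$. This is the exponent of \cite{BCH2}. Here one sequence attains it for all admissible $\delta$ at once.
\end{remark}

\section{Application to a composite minimization problem at the lower level}\label{sec:fenchel}

We return to \eqref{eq:fenchel}. Its Lagrangian and its Karush--Kuhn--Tucker operator are
\begin{align*}
\cL(x,\lambda)&:=f(x)+m(x)+\langle\lambda,Ax\rangle-g^*(\lambda),\\
T(x,\lambda)&:=\big(\partial f(x)+\nabla m(x)+A^*\lambda\big)\times\big(\partial g^*(\lambda)-Ax\big).
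\end{align*}

\begin{ass}\label{ass:2}
The functions $m,h,\hat h$ are as in Assumption \ref{ass:1}, and $A\ne0$. There is $(x^*,\lambda^*)\in\zer T$ such that $x^*$ solves \eqref{eq:fenchel}. Numbers $R,\varrho>0$ and a point $\lambda_0\in\cG$ with $\|x^*\|\le R$ and $\|\lambda^*-\lambda_0\|\le\varrho$ are known. The function $H$ is finite and $G$-Lipschitz continuous on $\{x:\|x\|\le13R\}$, with $G>0$.
\end{ass}

The usual choice is $\lambda_0=0$. Recall that $\zer T$ is the product of $\argmin P$ and the set of dual solutions, and that $\cL(x^*,\lambda)\le\min P\le\cL(x,\lambda^*)$ for all $x,\lambda$. We measure the objective error by
\[
\Delta(x,\xi):=f(x)+g(\xi)+m(x)+\langle\lambda_0,Ax-\xi\rangle-\min P.
\]
The Fenchel--Young inequality gives
\begin{equation}\label{eq:deltalow}
\Delta(x,\xi)\ge\cL(x,\lambda^*)-\min P-\langle\lambda^*-\lambda_0,Ax-\xi\rangle\ge-\varrho\|Ax-\xi\|.
\end{equation}

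\subsection{Objective error and feasibility}

We use the variable $\bm x=(x,\ell)\in\cH\times\cG$, where $\lambda=\lambda_0+(\varrho/R)\ell$, and set
\[
\bm K(\bm x,\bm x'):=\frac\varrho R\big(\langle\ell',Ax\rangle-\langle\ell,Ax'\rangle\big),\quad
\bm m(\bm x):=m(x)+\langle\lambda_0,Ax\rangle,\quad \hat{\bm f}(\bm x):=f(x)+g^*(\lambda).
\]
Then $\Psi(\bm x,\bm x')=\cL(x,\lambda')-\cL(x',\lambda)$. Assumption \ref{ass:1} holds with $W=0$, $L_K=\|A\|\varrho/R$, $G_*\le G$, and $\sqrt2R$ in place of $R$. For a parameter $d\in[0,R]$, which is needed only in the next subsection, put
\[
r:=\frac{2\|A\|R\varrho}{n}+\frac{4L_mR^2}{n^2}+\frac{L_md^2}{n},\qquad \mu:=\frac r{R^2},\qquad \nu:=\frac{4L_h+G/R}{n^2}.
\]
Let $(\hat x,\hat\lambda)$ be the output of Algorithm \ref{alg:search}, in the original variables. It requires $\cO(n\log\log n)$ evaluations of $A$, $A^*$, $\nabla m$, $\nabla h$ and of the proximal maps of $f+\varepsilon\hat h$, $f$ and $g^*$.

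\begin{theorem}\label{thm:value}
Let $\gamma:=6r/\varrho^2$ and $\hat\xi:=\prox_{\gamma g}(A\hat x+\gamma\lambda_0)$. Under Assumption \ref{ass:2}, we have $\|\hat x\|\le5R$ and
\[
\|A\hat x-\hat\xi\|\le\frac{23r}\varrho,\qquad|\Delta(\hat x,\hat\xi)|\le23r,\qquad H(\hat x)-H(x^*)\le12\nu R^2 .
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} gives the bounds on $\|\hat x\|$ and $H(\hat x)$, and it shows that the energy of the output is at most $18r$. We test the supremum in the energy with the point corresponding to $(x^*,\lambda)$. Since $\cL(x^*,\hat\lambda)\le\min P$, this gives
\begin{equation}\label{eq:lagr}
\cL(\hat x,\lambda)-\min P\le21r+3r\,\frac{\|\lambda-\lambda_0\|^2}{\varrho^2}\qquad\forall\lambda\in\cG.
\end{equation}
By Fenchel duality,
\[
\sup_\lambda\Big\{\langle\lambda,A\hat x\rangle-g^*(\lambda)-\frac\gamma2\|\lambda-\lambda_0\|^2\Big\}
=\min_\xi\Big\{g(\xi)+\langle\lambda_0,A\hat x-\xi\rangle+\frac1{2\gamma}\|A\hat x-\xi\|^2\Big\},
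\]
and the minimum is attained at $\hat\xi$. With $t:=\varrho\|A\hat x-\hat\xi\|/r$, the inequalities \eqref{eq:deltalow} and \eqref{eq:lagr} therefore give
\[
-t\le\Delta(\hat x,\hat\xi)/r\le21-t^2/12 .
\]
Hence $t\le23$, and both remaining claims follow.
\end{proof}

\begin{remark}
Consider a linear system in finite dimensions, that is, $f=m=0$ and $g=\iota_{\{b\}}$. The function \eqref{eq:F} of the lifted problem is identically zero, so \cite[Assumption 4]{BCH1} fails for every schedule. In contrast, Theorem \ref{thm:value} gives $\|A\hat x-b\|=\cO(1/n)$. Hence $\dist(\hat x,\argmin P)$ and $|H(\hat x)-H(x^*)|$ are both $\cO(1/n)$.
\end{remark}

\subsection{Stationarity}

To obtain a small stationarity residual, we correct $\hat x$ by an inexact proximal step. It is computed with the fast extragradient method of Lee and Kim \cite{LK}, in the composite form of Cai, Oikonomou and Zheng \cite{COZ}. We recall the short proof of its rate.

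\begin{lemma}\label{lem:feg}
Let $F$ be monotone and $L$-Lipschitz continuous, let $C$ be maximally monotone, and let $z^*\in\zer(F+C)$. From any $z_0$, using $k\ge1$ resolvents of $C$ and $2k$ evaluations of $F$, one can compute $z_k$ and $v_k\in(F+C)(z_k)$ with $\|v_k\|\le2L\|z_0-z^*\|/k$.
\end{lemma}

\begin{proof}
Assume $z_0=0$. With $s:=1/L$ and $v_0:=0$, iterate
\begin{gather*}
y_k:=\tfrac k{k+1}(z_k-sv_k),\qquad z_{k+1}:=(\mathrm{Id}+sC)^{-1}\big(\tfrac k{k+1}z_k-sF(y_k)\big),\\
v_{k+1}:=\tfrac1s\big(\tfrac k{k+1}z_k-z_{k+1}\big)+e_k,\qquad\text{where } e_k:=F(z_{k+1})-F(y_k).
\end{gather*}
Then $v_{k+1}\in(F+C)(z_{k+1})$. With $p_k:=v_{k+1}-\frac k{k+1}v_k$, we have $z_{k+1}-y_k=-s(p_k-e_k)$. Hence $\|e_k\|\le\|p_k-e_k\|$, that is, $2\langle p_k,e_k\rangle\le\|p_k\|^2$. Moreover,
\[
k(z_{k+1}-z_k)+z_{k+1}=(k+1)(z_{k+1}-z_k)+z_k=-s(k+1)(v_{k+1}-e_k).
\]
Inserting these identities into $k(k+1)\langle v_{k+1}-v_k,z_{k+1}-z_k\rangle\ge0$ gives
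\begin{align*}
(k+1)\langle v_{k+1},z_{k+1}\rangle-k\langle v_k,z_k\rangle&\le-s(k+1)^2\langle p_k,v_{k+1}-e_k\rangle\\
&\le-\tfrac s2\big((k+1)^2\|v_{k+1}\|^2-k^2\|v_k\|^2\big).
\end{align*}
Summation and monotonicity yield $\frac{sk}2\|v_k\|^2\le-\langle v_k,z_k\rangle\le-\langle v_k,z^*\rangle$, which proves the bound.
\end{proof}

\begin{theorem}\label{thm:kkt}
Let Assumption \ref{ass:2} hold and let $0<d\le R$. Starting from $\hat x$, a further $16n$ iterations produce $(x,\lambda)$ and $\xi\in\partial g^*(\lambda)$ such that $\|x-\hat x\|\le8d$ and
\begin{gather*}
\dist\big(0,\partial f(x)+\nabla m(x)+A^*\lambda\big)\le\frac{33r}{d},\qquad \|Ax-\xi\|\le\frac{33r}\varrho,\qquad|\Delta(x,\xi)|\le33r,\\
H(x)-H(x^*)\le8Gd+12\nu R^2 .
\end{gather*}
\end{theorem}

\begin{proof}
We use the variable $Z=(X,\Lambda)$, where $x=\hat x+dX$ and $\lambda=\lambda_0+\varrho\Lambda$. Set $\tilde\cL(X,\Lambda):=(\cL(x,\lambda)-\min P)/r$. The corresponding saddle operator is
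\[
\tilde T(Z)=\big\{\big(\tfrac dr v_1,\tfrac\varrho r v_2\big):(v_1,v_2)\in T(x,\lambda)\big\}.
\]
Its single-valued part is monotone, with Lipschitz constant at most $(L_md^2+\|A\|d\varrho)/r\le n$.

We claim that $\|Z\|\le8$ whenever $v=(v_X,v_\Lambda)\in\tilde T(Z)$ and $e:=v+4Z$ satisfies $\|e\|\le1$. Let $\Lambda^*:=(\lambda^*-\lambda_0)/\varrho$, so that $\|\Lambda^*\|\le1$. The subgradient inequalities, \eqref{eq:lagr} and $\tilde\cL(X,\Lambda^*)\ge0$ give
\begin{equation}\label{eq:polish}
\langle v_\Lambda,\Lambda^*-\Lambda\rangle\le\tilde\cL(X,\Lambda)\le\tilde\cL(0,\Lambda)+\langle v_X,X\rangle\le21+3\|Z\|^2+\langle v_X,X\rangle .
\end{equation}
Therefore
\[
4\|Z\|^2-5\|Z\|-1\le\langle e-4Z,(0,\Lambda^*)-Z\rangle\le21+3\|Z\|^2,
\]
and the claim follows.

The operator $\tilde T+4\,\mathrm{Id}$ is maximally and strongly monotone. It has a zero, whose norm is at most $8$ by the claim. We apply Lemma \ref{lem:feg} from the origin, with $4\,\mathrm{Id}$ included in the set-valued part. After $16n$ iterations we obtain $Z$ and $v$ with $\|e\|\le1$. Thus $\|Z\|\le8$ and $\|v\|\le33$.

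Put $\xi:=Ax+(r/\varrho)v_\Lambda\in\partial g^*(\lambda)$. The bounds on $\|x-\hat x\|$ and on the two residuals follow at once. Since $\|x\|\le13R$, the bound on $H(x)$ follows from Theorem \ref{thm:value}. Finally, $g(\xi)=\langle\lambda,\xi\rangle-g^*(\lambda)$, so \eqref{eq:polish} gives
\[
\Delta(x,\xi)/r=\tilde\cL(X,\Lambda)+\langle v_\Lambda,\Lambda\rangle\le21+3\|Z\|^2+\langle e-4Z,Z\rangle\le22 .
\]
The lower bound on $\Delta(x,\xi)$ is \eqref{eq:deltalow}.
\end{proof}

The choice $\lambda_0=0$ and $d=Rn^{\delta-1}$ gives the second row of the table in the introduction.

\subsection{Convergence analysis under an error bound}

The term of order $1/n$ in $r$ that involves $A$ is proportional to $\varrho$. It becomes smaller if some multiplier can be located cheaply, and finding a multiplier is a single-level task.

\begin{theorem}\label{thm:eb}
Let Assumption \ref{ass:2} hold, except that $\lambda_0$ and $\varrho$ are not given. Suppose that there are $\kappa,\epsilon_0>0$ such that
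\begin{equation}\label{eq:eb}
\dist(z,\zer T)\le\kappa\|v\|\qquad\text{whenever } v\in T(z)\text{ and }\|v\|\le\epsilon_0 .
\end{equation}
Without knowledge of $\kappa$ and $\epsilon_0$, one can compute in $\cO(n\log\log n)$ iterations a pair $(x_n,\lambda_n)$ such that, as $n\to+\infty$,
\[
\dist(0,T(x_n,\lambda_n))+\dist(x_n,\argmin P)+|H(x_n)-H(x^*)|=\cO\Big(\frac1n\Big).
\]
\end{theorem}

\begin{proof}
Apply $n$ iterations of Lemma \ref{lem:feg} to $T$ from the origin, and then $n$ more from the resulting point. By \eqref{eq:eb}, the distance to $\zer T$ is $\cO(1/n)$ after the first pass and $\cO(1/n^2)$ after the second. Let $\lambda_0$ be the dual component of the final point. For large $n$ there is a dual solution $\lambda^*$ with $\|\lambda^*-\lambda_0\|\le R/n$, and $(x^*,\lambda^*)\in\zer T$ because $\zer T$ is a product.

Now apply Theorem \ref{thm:kkt} with $\varrho=d=R/n$. For the finitely many $n$ for which this value of $\varrho$ is invalid, we stop the search once it exceeds the number of runs allowed by Theorem \ref{thm:main} with $G$ in place of $G_*$.

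We have $r=\cO(1/n^2)$. Hence both residuals are $\cO(1/n)$, and $H(x_n)-H(x^*)\le\cO(1/n)$. By \eqref{eq:eb}, $\dist(x_n,\argmin P)=\cO(1/n)$. For large $n$, the projection of $x_n$ onto $\argmin P$ has norm at most $13R$. Therefore $H(x_n)-H(x^*)\ge-G\dist(x_n,\argmin P)$.
\end{proof}

In finite dimensions, \eqref{eq:eb} holds whenever $f$, $g$ and $m$ are piecewise linear-quadratic. Indeed, $T^{-1}$ is then a polyhedral multifunction, and such multifunctions are locally upper Lipschitz continuous by Robinson's theorem \cite{Robinson}. This includes linear programs, and in particular the optimal transport problem of \cite{BCH1}. The outer function need not be polyhedral.

\section{Lower complexity bounds}

We now show that the rates in Theorems \ref{thm:twosided}, \ref{thm:value} and \ref{thm:kkt} cannot be improved beyond the iterated logarithm. It suffices to consider \eqref{eq:fenchel} with $m=0$ and $g=\iota_{\{b\}}$, that is,
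\begin{equation}\label{eq:hard}
\text{minimize } H(x)\quad\text{subject to}\quad x\in\argmin\{f(z):Az=b\}.
\end{equation}
Fix $L,R,\varrho,G>0$. An \emph{admissible instance} is a finite-dimensional problem \eqref{eq:hard} with $\|A\|\le L$ and a linear function $H$, satisfying Assumption \ref{ass:2} with $\lambda_0=0$. The functions $\Gap$ and $\varphi$ refer to the lifted problem of Section \ref{sec:fenchel}.

A \emph{method with $n$ queries} knows the dimensions, the four constants, $H$ and $b$. Each query returns a product with $A$ or $A^*$, a value of $f$, or a value of $\prox_{sf}$ for any $s>0$. Since $H$ is linear, this includes the proximal maps of $f+\varepsilon H$. The queries and the output $(x,\lambda)$ are arbitrary measurable functions of the earlier answers and of a random seed.

\subsection{A direction that cannot be found}

Let $M_0\in\R^{4n\times4n}$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12$. Its eigenvalues are $\cos\frac{j\pi}{4n+1}$ for $1\le j\le4n$. Hence $\|M_0\|\le1$ and $\|M_0^{-1}\|\le4n+1\le5n$. The unit vector
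\[
\bar w:=(2n)^{-1/2}(0,1,0,-1,\dots,0,1,0,-1)
\]
is mapped by $M_0$ to a multiple of the first basis vector $e_1$. Let $\bar u$ be obtained from $\sqrt2\,\bar w$ by setting its first $2n$ entries to zero. Then $\|\bar u\|=1$ and $\langle\bar u,\bar w\rangle=1/\sqrt2$.

Fix a unit vector $\mathsf e\in\R^N$. For an orthogonal map $Q$ of $\R^{4n}\otimes\R^N$, put
\[
M:=L\,Q(M_0\otimes I_N)Q^\top,\qquad w^*:=\tfrac R2\,Q(\bar w\otimes\mathsf e),\qquad b:=Mw^*,\qquad u:=Q(\bar u\otimes\mathsf e).
\]
Tridiagonal matrices are the classical source of $1/n$ lower bounds \cite{Nem,OX}. The next lemma is a version of the reduction from adaptive matrix-vector queries to block Krylov spaces in \cite{Chewi}.

\begin{lemma}\label{lem:hide}
Let $\tau\in(0,1)$ and $N\ge16n(n+1)/\tau^3$, and let $Q$ be Haar distributed. For $1\le i\le n+1$, let $w_i$ be a measurable function of $b,Mw_1,\dots,Mw_{i-1}$. With probability at least $1-\tau$,
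\begin{equation}\label{eq:hide}
|\langle u,w_i\rangle|\le\tau\|w_i\|\qquad\text{for all }1\le i\le n+1 .
\end{equation}
\end{lemma}

\begin{proof}
We sample $Q$ gradually. If $Q$ has been revealed on a subspace $\Sigma$, then by the invariance of the Haar measure its restriction to $\Sigma^\perp$ is conditionally a uniformly distributed isometry onto $(Q\Sigma)^\perp$. We start with $\Sigma_0:=\spn\{e_1\otimes\mathsf e\}$, which determines $b$.

At step $i$, the vector $w_i$ is determined by what has been revealed. Suppose that it has a nonzero component orthogonal to $Q\Sigma_{i-1}$. The image of this component under $Q^\top$ has a uniformly distributed direction in $\Sigma_{i-1}^\perp$. We generate this direction by projecting a fresh standard Gaussian vector $\gamma_i$ onto $\Sigma_{i-1}^\perp$. In all cases, $Q^\top w_i\in\Sigma_{i-1}+\R\gamma_i$. We then reveal $Q$ on
\[
\Sigma_i:=\Sigma_{i-1}+\spn\{Q^\top w_i,\ (M_0\otimes I_N)Q^\top w_i\},
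\]
which determines $Mw_i$.

View $\gamma_1,\dots,\gamma_{n+1}$ as $4n\times N$ matrices, and let $E\subseteq\R^N$ be the span of all their rows. The space $\R^{4n}\otimes E$ contains every $\gamma_i$ and is invariant under $M_0\otimes I_N$. Since $M_0$ is tridiagonal, induction gives
\[
Q^\top w_i=y_i+y_i',\qquad y_i\in\spn\{e_1,\dots,e_i\}\otimes\mathsf e,\qquad y_i'\in\R^{4n}\otimes E .
\]
Let $\vartheta$ be the norm of the projection of $\mathsf e$ onto $E$. The law of $E$ is rotation invariant, so the expectation of $\vartheta^2$ is at most $4n(n+1)/N$. By Markov's inequality, $\vartheta\le\tau/2$ with probability at least $1-\tau$.

Assume that this event occurs. The projection of $y_i'$ onto $\R^{4n}\otimes\mathsf e$ has norm at most $\vartheta\|y_i'\|$. Since $i\le2n$, we have $y_i\perp\bar u\otimes\mathsf e$, and so $|\langle u,w_i\rangle|\le\vartheta\|y_i'\|$. Projecting onto the orthogonal complement of $\R^{4n}\otimes\mathsf e$ gives $\|w_i\|\ge\sqrt{1-\vartheta^2}\,\|y_i'\|\ge\|y_i'\|/2$. This proves \eqref{eq:hide}.
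\end{proof}

\subsection{The hard instances}

We couple the hidden direction to the outer objective through a term that is inactive at every queried point. Set
\[
\sigma:=\frac{LR\varrho}{15n},\qquad c:=\frac{2\sqrt2\,\sigma}{R}\le\frac{L\varrho}{5n}.
\]
Let $0<\tau\le\frac1{10}$, and let $\psi$ be a growth function with $\psi^{-1}(\sigma)\le GR/2$. For $x=(t,w)\in\R\times\R^{4nN}$, define $Ax:=Mw$, $H(x):=-Gt$, and
\[
f_0(x):=\max\{\psi(G\max\{t,0\}),\ c\tau\|w\|\},\qquad f_1(x):=\max\{f_0(x),\ c\langle u,w\rangle\}.
\]

\begin{lemma}\label{lem:instances}
For every $Q$, the problems \eqref{eq:hard} with $f=f_0$ and $f=f_1$ are admissible and satisfy $\varphi\le\psi^*$. Their optimal outer values are $-\psi^{-1}(\sqrt2\tau\sigma)$ and $-\psi^{-1}(\sigma)$, respectively.

Moreover, let $N$ be as in Lemma \ref{lem:hide}. For every method with $n$ queries there is a $Q$ with the following property. With probability at least $1-\tau$, the method returns the same output for both problems, and the primal part $(t,w)$ of this output satisfies $|\langle u,w\rangle|\le\tau\|w\|$.
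\end{lemma}

\begin{proof}
The constraint forces $w=w^*$, and we have $c\langle u,w^*\rangle=\sigma$ and $c\tau\|w^*\|=\sqrt2\tau\sigma<\sigma$. The inner optimal value $P^*$ is thus $\sqrt2\tau\sigma$ for $f_0$ and $\sigma$ for $f_1$. In both cases, the inner solutions are the points $(t,w^*)$ with $t\le t^*:=\psi^{-1}(P^*)/G$. So $x^*=(t^*,w^*)$ and $\|x^*\|\le R$.

The vector $(0,c\tau w^*/\|w^*\|)$ is a subgradient of $f_0$ at its solution, and $(0,cu)$ is a subgradient of $f_1$ at its solution. Applying $-M^{-1}$ to the second component gives a multiplier of norm at most $5nc/L\le\varrho$. Hence both instances are admissible.

Testing the gap with the point $(x^*,0)$ gives $\Gap(x,\lambda)\ge f(x)-P^*$. For $t\ge t^*$, superadditivity yields
\[
\Gap(x,\lambda)\ge\psi(Gt)-\psi(Gt^*)\ge\psi\big(H(x^*)-H(x)\big).
\]
For $t<t^*$ the outer error is positive. It follows that $\varphi\le\psi^*$.

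Fix the seed and run the method on the instance with $f_0$, a function that does not depend on $Q$. Let $w_i$ be the $w$-component of the $i$th query, or the dual vector if the query is a product with $A^*$. Let $w_{n+1}$ be the $w$-component of the output. Lemma \ref{lem:hide} applies to these vectors. By Fubini's theorem, there is a $Q$ for which \eqref{eq:hide} holds with probability at least $1-\tau$ over the seed.

On this event, $f_1=f_0$ at every point whose $w$-component is a multiple of some $w_i$. In particular, the queried values of the two functions agree. By rotational symmetry, the $w$-component of $\prox_{sf_0}(t_i,w_i)$ is a multiple of $w_i$. Since $f_1\ge f_0$ everywhere, with equality at that point, the point is also $\prox_{sf_1}(t_i,w_i)$. By induction, the two runs coincide.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $\sigma=LR\varrho/(15n)$. For every randomized method with $n$ queries, the following statements hold for its output $(x,\lambda)$.
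\begin{enumerate}[\rm (i)]
\item There is an admissible instance on which, with probability at least $\frac9{10}$,
\[
\|Ax-b\|\ge\frac{LR}{20n}\qquad\text{and}\qquad\Gap(x,\lambda)\ge\frac{LR\varrho}{20n}.
\]
\item For every growth function $\psi$ with $\psi^{-1}(\sigma)\le GR/2$, there is an admissible instance with $\varphi\le\psi^*$ on which, with probability at least $\frac25$,
\[
|H(x)-H(x^*)|\ge\tfrac13\,\psi^{-1}(\sigma).
\]
\item For every $0<\eta\le GR/4$, there is an admissible instance on which, with probability at least $\frac9{10}$, at least one of the following inequalities fails:
\[
H(x)-H(x^*)\le\eta,\qquad\|Ax-b\|\le LR,\qquad\dist\big(0,\partial f(x)+A^*\lambda\big)<\frac{GLR\varrho}{30\,n\,\eta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we specify $\psi$ and $\tau$, take $Q$ from Lemma \ref{lem:instances}, and work on the event described there. We write $x=(t,w)$.

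(i) Take $\tau=\frac1{10}$, $\psi(a)=2\sigma a/(GR)$ and $f=f_1$. If $\|w\|\ge R$, then $\|w-w^*\|\ge R/2$. Otherwise,
\[
\|w-w^*\|\ge\langle u,w^*-w\rangle\ge\frac R{2\sqrt2}-\frac R{10}\ge\frac R4 .
\]
Since $\|M^{-1}\|\le5n/L$, the first bound follows. Testing the gap with the points $(x^*,\lambda')$, where $\|\lambda'-\lambda^*\|\le\varrho$, gives $\Gap(x,\lambda)\ge\varrho\|Ax-b\|$ and hence the second bound.

(ii) Choose $\tau\le\frac1{10}$ so small that $\psi^{-1}(\sqrt2\tau\sigma)\le\frac13\psi^{-1}(\sigma)$. The two optimal outer values then differ by at least $\frac23\psi^{-1}(\sigma)$. The common output has an error of at least $\frac13\psi^{-1}(\sigma)$ on one of the two instances. The probabilities of these two events add up to at least $\frac9{10}$, so one of them is at least $\frac25$.

(iii) Take $\tau=1/(40n)$, $\psi(a)=\sigma a/(2\eta)$ and $f=f_1$. Then $H(x^*)=-2\eta$. Suppose that the first two inequalities hold. The first gives $Gt\ge\eta$, so $\psi(Gt)\ge\sigma/2$. The second gives $\|w\|\le R/2+5nR\le6nR$, so
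\[
c\langle u,w\rangle\le c\tau\|w\|\le\frac{3\sqrt2}{10}\,\sigma<\frac\sigma2 .
\]
Thus $f_1$ coincides near $x$ with the linear function $(t,w)\mapsto\sigma Gt/(2\eta)$. The $t$-component of $A^*\lambda$ is zero for every $\lambda$. The stationarity residual is therefore at least $\sigma G/(2\eta)=GLR\varrho/(30n\eta)$, and the third inequality fails.
\end{proof}

\begin{remark}
Part (i) is the classical single-level bound \cite{Nem,OX}, stated in our model. Parts (ii) and (iii) are specific to the bilevel problem. Both are matched, up to absolute constants, with $\cO(n\log\log n)$ queries.

For (ii), run the method of Section \ref{sec:fenchel} with $L$ in place of $\|A\|$, so that $r=30\sigma$. If $\varphi\le\psi^*$, then Theorem \ref{thm:twosided}, Lemma \ref{lem:modulus}(ii) and the concavity of $\psi^{-1}$ give
\[
-C\psi^{-1}(\sigma)\le H(\hat x)-H(x^*)\le12GR/n^2
\]
with an absolute constant $C$. For fixed $\psi$, concavity also shows that $\psi^{-1}(\sigma)$ decays no faster than $1/n$, so it is the dominant term. For instance, the minimax exponent for $\psi(a)=a^\rho$ is $1/\rho$, for every $\rho\ge1$.

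For (iii), let $n\ge66$ and $24GR/n^2\le\eta\le GR/4$. Theorem \ref{thm:kkt} with $d=\eta/(16G)$ gives the first two inequalities, together with a stationarity residual of order $GLR\varrho/(n\eta)$. Without geometric assumptions, the relation between the exponents $\delta$ and $1-\delta$ is therefore sharp for the stationarity residual, although it does not constrain the duality gap, the feasibility residual or the inner objective error.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{AC} H. Attouch and M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. \emph{J. Differential Equations} 248 (2010).
\bibitem{BCCH} R. I. Bo\c t, E. Chenchene, E. R. Csetnek and D. A. Hulett. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819.
\bibitem{BCH1} R. I. Bo\c t, E. Chenchene and D. A. Hulett. Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181.
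\bibitem{BCH2} R. I. Bo\c t, E. Chenchene and D. A. Hulett. Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366.
\bibitem{Cabot} A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. \emph{SIAM J. Optim.} 15 (2005).
\bibitem{COZ} Y. Cai, A. Oikonomou and W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. arXiv:2206.05248.
\bibitem{CH} Y. Carmon and O. Hinder. Making SGD parameter-free. \emph{Conference on Learning Theory}, 2022.
\bibitem{CLO} Y. Chen, G. Lan and Y. Ouyang. Accelerated schemes for a class of variational inequalities. \emph{Math. Program.} 165 (2017).
\bibitem{Chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. \emph{IEEE Symposium on Foundations of Computer Science}, 2023.
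\bibitem{DMSS} P. Dvurechensky, M. Marschner, S. Shtern and M. Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. Preprint.
\bibitem{KY} H. D. Kaushik and F. Yousefian. A method with convergence rates for optimization problems with variational inequality constraints. \emph{SIAM J. Optim.} 31 (2021).
\bibitem{Krauss} E. Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. \emph{Nonlinear Anal.} 9 (1985).
\bibitem{LK} S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{Morozov} V. A. Morozov. On the solution of functional equations by the method of regularization. \emph{Soviet Math. Dokl.} 7 (1966).
\bibitem{Nem} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8 (1992).
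\bibitem{NesBook} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NesSmooth} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103 (2005).
\bibitem{OX} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185 (2021).
\bibitem{Robinson} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.} 14 (1981).
\bibitem{SY} S. Samadi and F. Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. \emph{SIAM J. Optim.} 35 (2025).
\bibitem{Solodov} M. Solodov. An explicit descent method for bilevel convex optimization. \emph{J. Convex Anal.} 14 (2007).
\bibitem{TFC} Q. Tran-Dinh, O. Fercoq and V. Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. \emph{SIAM J. Optim.} 28 (2018).
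\bibitem{WSJ} J. Wang, X. Shi and R. Jiang. Near-optimal convex simple bilevel optimization with a bisection method. \emph{International Conference on Artificial Intelligence and Statistics}, 2024.
\bibitem{ZCXZ} H. Zhang, L. Chen, J. Xu and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. \emph{Advances in Neural Information Processing Systems}, 2024.
\end{thebibliography}

\end{document}
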